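# A SHARP SAMPLE SIZE THRESHOLD FOR EXTENDED BIC IN POISSON REGRESSION WITH MANY INDEPENDENT FEATURES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how many observations are needed to identify $m$ causal features among $P$ in the Poisson log-linear model, when $m\to\infty$, $P\ge n$ and $P/m\to\infty$. The features are independent, bounded and standardized, and the effects are drawn from a fixed bounded density with bounded support. The answer is an explicit number $n^*$. It is asymptotically $2m$ when $\log P=o(\sqrt m)$, and of order $\sqrt m\log P$ when $\log P\gg\sqrt m$. If $n\ge(1+\epsilon)n^*$, the all-subsets extended Bayes information criterion (EBIC) is selection consistent, under conditions on its tuning parameter and on the largest model searched. If $n\le(1-\epsilon)n^*$, no procedure can keep both its positive selection rate away from zero and its false discovery rate away from one. The features may be discrete. An example shows that the threshold can then fail if all effects are equal.

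*Key words and phrases:* All-or-nothing transition, extended Bayes information criterion, feature selection, lower bound, Poisson regression, small ball probability.

## 1. Introduction

Many studies relate a count to a large number $P$ of features, of which only $m$ affect it. A basic question is how large the sample size $n$ must be before these $m$ features can be identified. For a binary response, a counting argument shows that $n$ must be at least about $m\log_2(P/m)$. No such argument applies to a count, which can take infinitely many values.

Chen and Chen (2012) proved that the EBIC of Chen and Chen (2008) is selection consistent in generalized linear models with canonical links. They take $\log P=O(n^\kappa)$ with $\kappa<1/3$ and a fixed bound $K\ge m$ on the model size, and indicate an extension to $Kn^\kappa=o(n^{1/3})$. In their simulations the Poisson model proved so much easier than the logistic model that they halved its coefficients. Their theory treats the two models alike.

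Later work has relaxed the growth conditions. Foygel and Drton (2011) and Luo and Chen (2011) gave further results for EBIC. For Bayesian selection, Lee, Chae and Martin (2025) require $m^3\log P=o(n)$, and Li and Lu (2026) require at least $m^2\log P=o(n)$. Every consistency result that we know of for the Poisson model needs $n$ at least of order $m\log P$. Lerasle and Roche (2026) study the Poisson maximum likelihood estimate at arbitrary signal strength, without selection.

Information-theoretic limits are well understood in the linear model (Wainwright (2009), Reeves, Xu and Zadik (2021)). The framework of Scarlett and Cevher (2017) includes Poisson responses, but its lower bound conditions on the values of the effects. In our problem the cost of learning these values can be of leading order. The closest thresholds concern noiseless observations with $m$ proportional to $P$. There one needs about $m$ linear measurements (Wu and Verdú (2010)), or about $2m$ if negative values are replaced by zero (Barbier et al. (2019)).

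In this paper we find how far the sample size can be lowered in the Poisson model, for independent features and $m\to\infty$ bounded random effects. We prove a lower bound for all procedures (Theorem 1), and show that EBIC attains it, including the constant (Theorem 2). For example, $n=(2+\epsilon)m$ observations suffice whenever $P\ge n$ and $\log P=o(\sqrt m)$. The usual factor $\log P$ is absent, and no prior bound on the model size is needed.

Section 2 gives the model and the lower bound, and Section 3 the consistency of EBIC. Section 4 tabulates the threshold. Section 5 contains an example with equal effects. The proofs are in the Appendix.

## 2. The Sparse Poisson Model and a Lower Bound on the Sample Size

Let $X$ be an $n\times P$ matrix with rows $\boldsymbol x_i^\tau$. Given $X$ and $\boldsymbol\beta_0$, the responses $Y_i$ are independent Poisson variables with means
$$\mu_i=e^{\theta_i},\qquad \theta_i=\boldsymbol x_i^\tau\boldsymbol\beta_0 .$$
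Let $s_0$ be the support of $\boldsymbol\beta_0$, let $\nu(s)$ be the size of a set $s$, and put $m=\nu(s_0)$. We let $n,m\to\infty$ under the following conditions.

**B1.** The $x_{ij}$ are independent, with a law that may depend on $j$ but not on $i$. They have mean 0 and variance 1, and $|x_{ij}|\le C_0$ for a constant $C_0$.

**B2.** The $m$ nonzero components of $\boldsymbol\beta_0$ are drawn independently from a fixed bounded density $\pi$ with bounded support, independently of $X$ and $s_0$. We put $\sigma^2=m\int b^2\pi(b)\,db$.

**B3.** $P\ge n$ and $P/m\to\infty$.

**Remark.** Condition B1 covers standardized independent SNPs whose allele frequencies stay away from 0 and 1. Under B2 the linear predictor has standard deviation about $\sigma\asymp\sqrt m$. The means $\mu_i$ therefore vary over many orders of magnitude, and the eigenvalue condition A4 of Chen and Chen (2012) is not assumed.

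Let $Z$ be standard normal with density $\phi$ and upper $\alpha$-quantile $z_\alpha$, where $z_0=\infty$. Define
$$g(\alpha)=\tfrac12\{\phi(0)-\phi(z_\alpha)\}\quad(0\le\alpha\le1/2),\qquad g(\alpha)=0\quad(\alpha>1/2).$$
The function $g$ is continuous and nonincreasing. Let $n^*>2m$ be the unique solution of
$$n^*\sigma\,g(m/n^*)=m\log P. \tag{2.1}$$
Then
$$n^*\sim2m\ \ \text{if }\ \frac{\log P}{\sigma}\to0,\qquad n^*\sim\frac{2\sqrt{2\pi}\,m\log P}{\sigma}\ \ \text{if }\ \frac{\log P}{\sigma}\to\infty .$$

Equation (2.1) has a simple heuristic reading. A count with $\theta_i>0$ determines $\theta_i$ to within about $e^{-\theta_i/2}$, so it carries about $\theta_i/2$ nats. A count with $\theta_i<0$ carries almost nothing on this scale. Any $m$ features can fit the $m$ largest counts, so these counts do not help to choose among models. The remaining counts carry about $n\sigma g(m/n)$ nats, and naming $s_0$ takes about $m\log P$.

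For a selected set $\hat s$, the positive selection rate is $\mathrm{PSR}=\nu(\hat s\cap s_0)/m$ and the false discovery rate is $\mathrm{FDR}=\nu(\hat s\setminus s_0)/\nu(\hat s)$, with $0/0=0$.

**Theorem 1.** *Assume B1–B3, and let $s_0$ be uniformly distributed over the sets of size $m$, independently of $X$. If $n\le(1-\epsilon)n^*$ for a fixed $\epsilon>0$, then every selection procedure satisfies*
$$\mathrm{PSR}\times(1-\mathrm{FDR})\to0\quad\text{in probability.}$$

**Remark.** (a) The procedure may be randomized, may use unlimited computation, and may know $m$, $\pi$ and the laws of the features. (b) The conclusion is stronger than inconsistency. A procedure that finds a fixed fraction of the causal features must have FDR tending to one.

## 3. The EBIC and Its Consistency above the Threshold

Let $l_n(\boldsymbol\beta)$ be the log likelihood, and let $l_n(s)$ be its supremum over vectors supported on $s$. The criterion is
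$$\mathrm{EBIC}(s)=-2l_n(s)+2\lambda\,\nu(s),\qquad \lambda=\tfrac12\log n+\gamma\log P .$$
It is minimized over all $s$ with $\nu(s)\le K$. We impose the following on $K$ and $\gamma$.

**B4.** $K\ge m$, $\log\min(K,n)=o(\sqrt m)$ and $\gamma=O(1)$. In addition, either (i) $\gamma\ge1-\log n/(2\log P)+\delta$ for a fixed $\delta>0$, or (ii) $\gamma\ge1$ and $\log n=o(\sqrt m)$.

Part (i) is the condition of Chen and Chen (2012) with a fixed margin. Any $K\ge m$ that is polynomial in $m$ is allowed. If $\log n=o(\sqrt m)$, one may take $K=P$.

For continuous features the effects need not be random, and B2 can be replaced by the following.

**B2′.** The $x_{ij}$ have uniformly bounded densities. The vector $\boldsymbol\beta_0$ is nonrandom, and its nonzero components are bounded away from 0 and $\infty$ in absolute value. We put $\sigma=\|\boldsymbol\beta_0\|$.

**Theorem 2.** *Assume B1, B3, B4, and either B2 or B2′, with $s_0$ any set of size $m$. If $n\ge(1+\epsilon)n^*$ for a fixed $\epsilon>0$, then*
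$$\Pr\Big\{\min_{s\ne s_0,\ \nu(s)\le K}\mathrm{EBIC}(s)\le\mathrm{EBIC}(s_0)\Big\}\to0 .$$

**Remark.** (a) Under B1–B4, Theorems 1 and 2 give an all-or-nothing transition at $n^*$. EBIC attains it without knowing $m$, $\sigma$ or $\pi$. (b) Theorem 2 concerns the global minimizer of EBIC. We make no claim for its use along a LASSO path, or for any polynomial-time method. (c) The proof uses the Poisson variance at very large means, so it does not cover overdispersed counts.

## 4. Values of the Threshold

By (2.1), $n^*/m$ depends only on $\log P/\sigma$. Table 1 evaluates this relation. Its last row is the value of $n/m$ obtained by replacing $g(m/n)$ with $g(0)$, that is, by ignoring the loss of the $m$ largest counts.

Table 1. The threshold (2.1).

| $\log P/\sigma$ | 0 | 0.053 | 0.162 | 0.297 | 1.117 | 2.958 | 18.61 |
|---|---|---|---|---|---|---|---|
| $n^*/m$ | 2 | 3 | 4 | 5 | 10 | 20 | 100 |
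| Ignoring the loss | 0 | 0.27 | 0.81 | 1.49 | 5.60 | 14.8 | 93.3 |

The loss matters until $\log P$ is many times $\sigma$. These are limiting values, and we have not studied their accuracy for small $m$.

## 5. An Example

Let $x_{ij}=\sqrt2\,(G_{ij}-1)$, where the $G_{ij}$ are independent binomial $(2,1/2)$ genotypes. Take $n=3m$ and $\log P\sim m^{1/4}$. This meets the growth condition on $P$ in Chen and Chen (2012), but a third of the sample size is now spent on causal parameters.

Suppose first that the effects are uniform on $[1,1+\zeta]$, for any fixed $\zeta>0$. Then $n^*\sim2m$. By Theorem 2, EBIC with $\gamma=1$ and $K=P$ is selection consistent.

Suppose instead that all effects equal 1 and that $s_0$ is uniformly distributed. Each $\theta_i$ then takes at most $2m+1$ values, so the mutual information between $s_0$ and the data is at most $n\log(2m+1)$. By Fano's inequality, every procedure has
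$$\Pr(\hat s=s_0)\le\frac{n\log(2m+1)+\log2}{m\log(P/m)}\to0 .$$
Thus Theorem 2 is false if both the features and the effects are allowed to lie on a lattice. Here equal and known effects are harder than unequal and unknown ones.

## A. Appendix

Throughout, $c$ and $C$ are positive constants that may change from line to line, and "whp" means with probability tending to one. It suffices to argue along subsequences, so we assume $m/n\to\alpha\in[0,\infty]$. We also assume $\epsilon\le1/2$. Note that $\log m=o(\sigma)$.

Put $p=1/(4C_0^2)$. Since $E(x_{1j}-x_{2j})^2=2$,
$$\Pr(|x_{1j}-x_{2j}|\ge1)\ge p. \tag{A.1}$$

We use two published inequalities.

* *Kolmogorov–Rogozin inequality* (Rogozin (1961)). Suppose each of $r$ independent variables falls in any interval of length $t$ with probability at most $1-a$. Then their sum falls in any such interval with probability at most $C/\sqrt{ar}$, where $C$ is absolute.
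* *Distance to a subspace* (Rudelson and Vershynin (2013), Corollary 3.1). Let a vector in $\mathbb R^m$ have independent components with mean 0 and variance 1, bounded by $C_0$. Its distance to a fixed subspace of codimension $k$ differs from $\sqrt k$ by more than $t$ with probability at most $2e^{-ct^2}$, where $c$ depends only on $C_0$.

### A.1. Lemmas 1–3 and their proofs

Put $\psi(z)=E\min(Z^+,z)$ for $0\le z\le\infty$. Since $\psi'(z)=\Pr(Z>z)$,
$$2g(a)=\sup_{0\le z<\infty}\{\psi(z)-az\}\qquad(a\ge0). \tag{A.2}$$

**Lemma 1.** *Let $a_i$ be either $\theta_i^+/\sigma$ or $\log\max(Y_i,1)/\sigma$. In probability, $n^{-1}\sum_i\min(a_i,z)\to\psi(z)$ uniformly over $z\in[0,\infty]$. Also, $n^{-1}\#\{i:\theta_i\ge z\sigma\}\to\Pr(Z\ge z)$ for fixed $z$, and $n^{-1}\#\{i:Y_i>0\}\to1/2$.*

**Proof.** We have $\|\boldsymbol\beta_0\|/\sigma\to1$ in probability. Given $\boldsymbol\beta_0$, the $\theta_i/\sigma$ are independent and identically distributed, have bounded variance, and are asymptotically standard normal by Lindeberg's theorem. The claims for $\theta_i$ follow from Chebyshev's inequality, and uniformity follows from monotonicity in $z$.

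The ratio $\max(Y_i,1)/\max(\mu_i,1)$ has conditional mean at most 2. Its reciprocal has conditional mean at most 3, because $E\{(Y_i+1)^{-1}\mid\mu_i\}\le1/\mu_i$. Hence $E|\log\max(Y_i,1)-\theta_i^+|\le5$, which gives the first claim for the counts. The last claim follows from $\Pr(Y_i=0\mid\theta_i)=\exp(-e^{\theta_i})$. ∎

The next lemma is a quantitative form of an argument of Odlyzko (1988).

**Lemma 2.** *Let $S_i$, $i\in I$, be independent, with $\Pr(|S_i-a|\le t)\le L(t)$ for all $a$ and $t$. Let $t_i>0$, and let $V\subset\mathbb R^I$ be a fixed subspace of dimension at most $d$. There is a set $B\subset I$ with $\nu(B)\le d$ such that*
$$\Pr\{\text{some }v\in V\text{ has }|S_i-v_i|\le t_i\text{ for all }i\in I\}\le\prod_{i\in I\setminus B}L\big((d+1)t_i\big).$$

**Proof.** Take a basis matrix of $\{(v_i/t_i):v\in V\}$, and let $B$ index the rows of a maximal square submatrix with the largest absolute determinant. By Cramer's rule there are constants $|c_{ik}|\le1$ with $v_i/t_i=\sum_{k\in B}c_{ik}v_k/t_k$ for all $v\in V$. On the event in question,
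$$\Big|S_i-t_i\sum_{k\in B}c_{ik}S_k/t_k\Big|\le(d+1)t_i\qquad(i\in I\setminus B).$$
Now condition on $(S_k)_{k\in B}$. ∎

Fix $z,\rho>0$ and put $r_0=\lceil4z\sigma/p\rceil$. Call a vector $\boldsymbol b$ with support $s$ *smooth* if, for every $M\subset s$ with $\nu(M)\ge2r_0$ and every interval $J$,
$$\Pr\Big(\sum_{j\in M}b_jx_{1j}\in J\Big)\le e^{\rho\sigma}\big(|J|+2e^{-z\sigma}\big). \tag{A.3}$$

**Lemma 3.** *For fixed $z,\rho>0$, the vector $\boldsymbol\beta_0$ is smooth whp under B2, and for all large $m$ under B2′.*

**Proof.** Under B2′ a single term of the sum already has a bounded density. Under B2 we average over the coefficients one at a time, in the spirit of Tikhomirov (2020).

Fix a subset of $s_0$ of size $r_0$ and label it $1,\dots,r_0$. Let $U$ be independent and uniform on $[0,e^{-z\sigma}]$. Let $f_k$ be the density of $U+\sum_{j\le k}\beta_{0j}x_{1j}$ given $\boldsymbol\beta_0$. Put $N_k=\int f_k^2$ and $A_k(v)=\int f_k(t)f_k(t+v)\,dt$. Then $N_0=e^{z\sigma}$, $0\le A_k\le N_k$ and $\int A_k=1$.

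Write $b=\beta_{0,k+1}$ and $w=x_{1,k+1}-x_{2,k+1}$. By (A.1),
$$N_{k+1}=E_wA_k(bw)\le(1-p)N_k+E_w\{A_k(bw);\,|w|\ge1\}.$$
In particular $N_{k+1}\le N_k$. The last term has mean at most $\|\pi\|_\infty$ over $b$. Call step $k$ a failure if $N_k>e^{\rho\sigma}$ and $N_{k+1}>(1-p/2)N_k$. By Markov's inequality, a step fails with probability at most $Ce^{-\rho\sigma}$, given the earlier coefficients.

Since $N_0(1-p/2)^{r_0/2}\le1$, the event $N_{r_0}>e^{\rho\sigma}$ requires at least $r_0/2$ failures. There are at most $m^{r_0}$ subsets, and
$$m^{r_0}2^{r_0}(Ce^{-\rho\sigma})^{r_0/2}\to0 .$$
So whp $N_{r_0}\le e^{\rho\sigma}$ for all subsets of size $r_0$.

Any $M$ with $\nu(M)\ge2r_0$ contains two disjoint such subsets. Let $U'$ be an independent copy of $U$. By the Cauchy–Schwarz inequality, $U+U'+\sum_{j\in M}\beta_{0j}x_{1j}$ has density at most $e^{\rho\sigma}$. This gives (A.3). ∎

### A.2. Proof of Theorem 1

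Draw $(s',\boldsymbol\beta')$ from the posterior distribution of $(s_0,\boldsymbol\beta_0)$, independently of the truth given the data. We show that
$$\nu(s'\cap s_0)/m\to0\quad\text{in probability.} \tag{A.4}$$
This suffices. Indeed, let $w_j$ be the posterior probability that $j\in s_0$. For any $\hat s$, the Cauchy–Schwarz inequality gives
$$E\frac{\nu(\hat s\cap s_0)}{\sqrt{\nu(\hat s)}}\le E\Big(\sum_jw_j^2\Big)^{1/2}\le\{E\nu(s'\cap s_0)\}^{1/2}=o(\sqrt m).$$
The square of the ratio on the left is $m\,\mathrm{PSR}(1-\mathrm{FDR})$.

*Step 1: a change of measure.* For $y\ge1$, the Poisson probability $\exp(y\theta-e^\theta)/y!$ is unimodal in $\theta$. Its integral is $1/y$ and its maximum is at most $y^{-1/2}$.

Put $q(0)=1/2$ and $q(y)=y^{-1-1/\sigma}/(4\sigma)$ for $y\ge1$. The total mass is at most one when $\sigma\ge1$. Write $q(Y)=\prod_iq(Y_i)$ and $a_i=\log\max(Y_i,1)/\sigma$. By Lemma 1, whp $\sum a_i\le n$, and then
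$$q(Y)\ge e^{-3n}\prod_{Y_i>0}(\sigma Y_i)^{-1}. \tag{A.5}$$

Let $L_s$ be the likelihood of $Y$ given $X$ under support $s$, integrated over the effects. A fixed set of size $m$ shares at least $t$ elements with a uniformly chosen one with probability at most $2^m(m/P)^t$. If $Y$ were generated from $q$, then $s'$ would be independent of $s_0$. As in Verdú and Han (1994), it follows that for all $u$ and $t$,
$$\Pr\{\nu(s'\cap s_0)\ge t\}\le\Pr\{L_{s_0}>e^uq(Y)\}+e^u2^m(m/P)^t. \tag{A.6}$$

*Step 2: the largest counts are uninformative.* Suppose $\alpha>0$, so that $n=O(m)$, and fix $\zeta\in(0,1)$. Take a fixed set $T_0$ of at most $(1-\zeta)m$ rows of $X$, restricted to the columns $s_0$. Call a row of $T_0$ bad if its distance to the span of the earlier rows of $T_0$ is less than $\sqrt{\zeta m}/2$. Given the earlier rows, this has probability at most $2e^{-c\zeta m}$.

There are at most $3^n$ choices of $T_0$ together with a subset of it. Hence, whp, every such $T_0$ has at most $C$ bad rows. Let $T$ be $T_0$ without its bad rows, and let $X_T$ be the corresponding submatrix. Then $\det(X_TX_T^\tau)^{1/2}\ge(c\sigma)^{\nu(T)}$.

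Now let $T_0$ index the $\lfloor(1-\zeta)m\rfloor$ largest positive counts, or all positive counts if there are fewer. Since $\pi\le C\phi$, the prior density of the linear predictors in $T$ is at most $C^m\det(X_TX_T^\tau)^{-1/2}$. Integrate the Poisson probabilities in $T$, and bound the others by their maxima. This gives
$$L_{s_0}\le C^m\prod_{i\in T}(\sigma Y_i)^{-1}\prod_{i\notin T,\ Y_i>0}Y_i^{-1/2}.$$
Since $\theta_i\le Cm$ and $n=O(m)$, whp $\max_i\log Y_i\le Cm$. So the bad rows cost only $O(m)$. With (A.5) we obtain, whp,
$$\log\frac{L_{s_0}}{q(Y)}\le C(m+n)+\sum_{i\notin T_0,\ Y_i>0}\Big(\log\sigma+\frac{\sigma a_i}2\Big). \tag{A.7}$$
If $\alpha=0$, then (A.7) holds with $T_0$ empty, by bounding every factor by its maximum.

*Step 3: the case $\alpha>1/2$.* For small $\zeta$, Lemma 1 shows that whp $T_0$ contains all positive counts. The sum in (A.7) is then empty. Apply (A.6) with $u=Cm$ and $t=t_0m$, for any fixed $t_0>0$. Since $P/m\to\infty$, this proves (A.4).

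*Step 4: the case $\alpha\le1/2$, large overlaps.* Now $n^*\ge(2+\epsilon)m$ eventually. Put $g_0=g(1/(2+\epsilon))>0$. By (2.1),
$$n\sigma\le m\log P/g_0,\qquad n\sigma g(m/n)\le(1-\epsilon)m\log P. \tag{A.8}$$
In particular $\log P\ge c\sigma$, so $\log m=o(\log P)$.

If $T_0$ is nonempty and the sum in (A.7) is not, then
$$\sum_{i\notin T_0}a_i=\sum_i\min(a_i,z)-\lfloor(1-\zeta)m\rfloor z,\qquad z=\min_{i\in T_0}a_i .$$
By Lemma 1 and (A.2), in all cases the right side of (A.7) is at most $n\sigma\{g((1-\zeta)\alpha)+o_p(1)\}$. For small $\zeta$, (A.8) shows that this is whp below $u=(1-\epsilon/2)m\log P$. Then (A.6) gives $\nu(s'\cap s_0)<(1-\epsilon/4)m$ whp.

*Step 5: the case $\alpha\le1/2$, intermediate overlaps.* Fix $t_0>0$ and $\rho<t_0g_0/3$. By Lemma 1, we can choose $z$ so large that whp $\sum_i(a_i/2-z)^+\le\rho n$. Let $\mathcal E$ be the event, depending only on $Y$, that this inequality and (A.5) both hold.

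Let $\boldsymbol b$ be smooth, with a support $s$ of size $m$ satisfying $t_0m\le\nu(s\cap s_0)\le(1-\epsilon/4)m$. Then $\nu(s\setminus s_0)\ge2r_0$ for large $m$. Let $L(\boldsymbol b)$ be the likelihood at $\boldsymbol b$.

Condition on $\boldsymbol\beta_0$, $Y$ and the columns in $s_0$. The other columns keep their original law. Apply (A.3), with $M=s\setminus s_0$, to the upper level sets of each Poisson probability; these sets are intervals. On $\mathcal E$, for large $m$, the conditional mean of $L(\boldsymbol b)$ is at most
$$\prod_{Y_i>0}e^{\rho\sigma}\big(Y_i^{-1}+2e^{-z\sigma}Y_i^{-1/2}\big)\le3^ne^{2\rho\sigma n}\prod_{Y_i>0}Y_i^{-1}\le e^{3\rho\sigma n}q(Y).$$

The posterior has density $L(\boldsymbol b)/\bar L$ with respect to the prior, where $\bar L$ is the marginal probability of $Y$ given $X$. We have $\Pr\{\bar L<e^{-m}q(Y)\}\le e^{-m}$. Also, $\boldsymbol\beta'$ has the same law as $\boldsymbol\beta_0$, so it is smooth whp. Integrating the last display over the prior gives
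$$\Pr\{t_0m\le\nu(s'\cap s_0)\le(1-\epsilon/4)m\}\le o(1)+e^{m+3\rho\sigma n}\,2^m(m/P)^{t_0m}.$$
This tends to zero by (A.8) and the choice of $\rho$. Together with Step 4, it proves (A.4). ∎

### A.3. Lemmas 4 and 5 and their proofs

From now on we assume the conditions of Theorem 2. They imply
$$\alpha<1/2,\qquad m\log P\le\frac{n\sigma g(m/n)}{1+\epsilon},\qquad \sigma\log P=O(n). \tag{A.9}$$
We condition on $\boldsymbol\beta_0$. Under B2 we may suppose that it is smooth, that $\|\boldsymbol\beta_0\|/\sigma\to1$, and that $\min_{j\in s_0}|\beta_{0j}|\ge m^{-2}$, since all of these hold whp. Define
$$Q(\boldsymbol h)=\sum_i\mu_i\min\{1,(\boldsymbol x_i^\tau\boldsymbol h)^2\}.$$

The first lemma handles models that omit many causal features. It is where the constant in (2.1) enters.

**Lemma 4.** *Let $d_1=\min(K,\,m+3n/\log P)$. There are $z,\rho>0$ such that, if $\boldsymbol\beta_0$ is smooth with these parameters, the following holds whp. Every $\boldsymbol\beta$ supported on a set $s$ with $\nu(s)\le d_1$ and $\nu(s_0\setminus s)\ge2r_0$ satisfies $Q(\boldsymbol\beta-\boldsymbol\beta_0)\ge\rho ne^{\rho\sigma}$.*

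**Proof.** By (A.2) and $g(\alpha)>0$, we can choose $z$, and then a small $\rho$, so that
$$\frac{\psi(z)-\alpha z}2-\frac{(7+z)\rho}2>\frac{g(\alpha)}{1+\epsilon}. \tag{A.10}$$
Put $\boldsymbol h=\boldsymbol\beta-\boldsymbol\beta_0$ and $k_i=\lfloor\min(\theta_i^+/\sigma,z)/\rho\rfloor$. Call $i$ separating if $k_i\ge1$ and $|\boldsymbol x_i^\tau\boldsymbol h|>e^{-\sigma\rho(k_i-1)/2}$. Such an index contributes at least $e^{\rho\sigma}$ to $Q(\boldsymbol h)$.

Suppose that fewer than $\rho n$ indices are separating. Put $j_i=0$ for separating $i$, and $j_i=(k_i-1)^+$ otherwise. Then
$$|\boldsymbol x_i^\tau\boldsymbol h|\le t_i:=e^{-\sigma\rho j_i/2}\quad\text{whenever }j_i\ge1. \tag{A.11}$$
On the event $\sum_i\min(\theta_i^+/\sigma,z)\ge n\{\psi(z)-\rho\}$, which holds whp by Lemma 1, we also have
$$\rho\sum_ij_i\ge n\{\psi(z)-(3+z)\rho\}. \tag{A.12}$$

Now fix $s$ and a nonrandom integer vector $(j_i)\in[0,z/\rho]^n$ satisfying (A.12). Condition on the columns in $s$. We have $-\boldsymbol x_i^\tau\boldsymbol h=S_i-v_i$, where $S_i=\sum_{j\in s_0\setminus s}\beta_{0j}x_{ij}$ and $v$ lies in the span of those columns.

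By B4, $d_1=e^{o(\sigma)}$. So by (A.3), each factor in Lemma 2 is at most $e^{2\rho\sigma}t_i$ for large $m$. Also $t_i\ge e^{-\sigma z/2}$. Hence the probability that (A.11) holds for some $\boldsymbol\beta$ supported on $s$ is at most
$$\exp\Big\{2\rho\sigma n-\frac{\sigma\rho}2\sum_ij_i+\frac{\sigma zd_1}2\Big\}.$$
There are at most $(1+z/\rho)^n$ vectors $(j_i)$ and at most $2P^me^{3n}$ sets $s$, and $d_1\le\alpha n+o(n)$. The logarithm of the union bound is therefore at most
$$m\log P-n\sigma\Big\{\frac{\psi(z)-\alpha z}2-\frac{(7+z)\rho}2+o(1)\Big\}.$$
This tends to $-\infty$ by (A.9) and (A.10). ∎

The second lemma handles the models close to $s_0$. Its division into spread and sparse vectors follows Rudelson and Vershynin (2008).

**Lemma 5.** *Fix $C_1>0$ and let $d=\min(2K,\,m+C_1n/\log P)$. There is $c_1>0$ such that, whp, every $\boldsymbol h$ supported on a set $s\supset s_0$ with $\nu(s)\le d$ satisfies*
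$$Q(\boldsymbol h)\ge c_1ne^{c_1\sigma}\min(1,\|\boldsymbol h\|_\infty^2).$$

**Proof.** Since $Q(t\boldsymbol h)\ge\min(1,t^2)Q(\boldsymbol h)$, we may assume $\|\boldsymbol h\|_\infty=1$. Note that $d=e^{o(\sigma)}$ and $d\le\alpha n+o(n)$.

Choose $a>0$ with $\Pr(Z>5a)>\max(\alpha+3a,1/3)$. Put $I_0=\{i:\theta_i\ge5a\sigma\}$ and $t=e^{-2a\sigma}$. By Lemma 1, whp $\nu(I_0)\ge d+2an$. It suffices to show that, whp, every $\boldsymbol h$ has $|\boldsymbol x_i^\tau\boldsymbol h|>t$ for at least $cn$ indices $i\in I_0$. Let $r$ be a large constant.

*Case 1: at least $r$ components satisfy $|h_j|\ge e^{-a\sigma}$.* Let $M$ index $r$ of them. Round these away from zero to multiples of $t$, obtaining a vector $\boldsymbol f$ supported on $M$.

Suppose fewer than $an$ indices of $I_0$ have $|\boldsymbol x_i^\tau\boldsymbol h|>t$. Then there is a set $I$ with $\nu(I)\ge d+an$ on which $(\boldsymbol x_i^\tau\boldsymbol f)$ is within $(1+C_0r)t$, in each coordinate, of the span of the columns in $s\setminus M$.

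Fix $s$, $M$, $\boldsymbol f$ and $I$, and condition on those columns. We have $(d+1)(1+C_0r)t=o(e^{-a\sigma})$. By (A.1) and the Kolmogorov–Rogozin inequality, each factor in Lemma 2 is at most $C/\sqrt r$, with $C$ not depending on $r$. The event therefore has probability at most $(C/\sqrt r)^{an}$.

The number of choices of $(s,M,\boldsymbol f,I)$ is at most $2e^{C_1n}d^r(5/t)^r2^n$. This is eventually below $e^{(C_1+1)n}$, because $\sigma=o(n)$. For large $r$ the union bound tends to zero.

*Case 2: fewer than $r$ components satisfy $|h_j|\ge e^{-a\sigma}$.* Let $\boldsymbol f$ retain only those components. Then $\|\boldsymbol f\|\ge1$ and $|\boldsymbol x_i^\tau(\boldsymbol h-\boldsymbol f)|\le C_0de^{-a\sigma}\to0$.

Consider a fixed unit vector $\boldsymbol e$ with at most $r$ nonzero components. The Paley–Zygmund inequality gives $\Pr(|\boldsymbol x_i^\tau\boldsymbol e|\ge1/2)\ge c$. Removing the corresponding features from $\theta_i$ changes it by $O(1)$ and makes it independent of $\boldsymbol x_i^\tau\boldsymbol e$. Hence, for large $m$,
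$$\Pr(i\in I_0,\ |\boldsymbol x_i^\tau\boldsymbol e|\ge1/2)\ge c/3 .$$
By Chernoff's bound, at least $cn/6$ indices have this property, except with probability $e^{-cn/24}$.

Take a union bound over the $P^r=e^{o(n)}$ supports, and over a net of mesh $1/(4C_0\sqrt r)$ on each unit sphere. Then whp every $\boldsymbol f$ as above has $|\boldsymbol x_i^\tau\boldsymbol f|\ge1/4$ for at least $cn/6$ indices in $I_0$. For these indices $|\boldsymbol x_i^\tau\boldsymbol h|\ge1/8>t$. ∎

### A.4. Proof of Theorem 2

Take $z$, $\rho$ and $r_0$ from Lemma 4. By (A.9), we can choose $C_1$ with $3n/\log P+2r_0\le C_1n/\log P$. Take $d$ and $c_1$ from Lemma 5. Condition on a design $X$ for which the conclusions of both lemmas hold. By B3 and B4, $\log P\le\lambda\le C\log P$.

*Step 1: large models.* Put $W_i=Y_i\log(Y_i/\mu_i)-Y_i+\mu_i$. Chernoff's bound gives $\Pr(W_i>u)\le2e^{-u}$, so whp $\sum W_i\le3n$. Comparison with the saturated model then gives
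$$l_n(\boldsymbol\beta)-l_n(\boldsymbol\beta_0)\le3n\quad\text{for all }\boldsymbol\beta\in\mathbb R^P. \tag{A.13}$$
Thus any $s$ with $\nu(s)\le K$ and $\mathrm{EBIC}(s)\le\mathrm{EBIC}(s_0)$ has $\nu(s)\le d_1$.

*Step 2: models that omit a causal feature.* Suppose that such an $s$ does not contain $s_0$. Then some $\boldsymbol\beta$ supported on $s$ has $l_n(\boldsymbol\beta)\ge l_n(\boldsymbol\beta_0)-m\lambda-1$. With $\boldsymbol h=\boldsymbol\beta-\boldsymbol\beta_0$, direct calculation gives
$$l_n(\boldsymbol\beta_0+\boldsymbol h/2)-l_n(\boldsymbol\beta_0)=\tfrac12\{l_n(\boldsymbol\beta)-l_n(\boldsymbol\beta_0)\}+\tfrac12\sum_i\mu_i\big(e^{\boldsymbol x_i^\tau\boldsymbol h/2}-1\big)^2 .$$
We have $(e^{v/2}-1)^2\ge\min(1,v^2)/7$ for all $v$. So (A.13) and (A.9) yield
$$Q(\boldsymbol h)\le42n+7(m\lambda+1)=O(n\sigma).$$

If $\nu(s_0\setminus s)\ge2r_0$, this contradicts Lemma 4. Otherwise $\nu(s\cup s_0)\le d$ and $\|\boldsymbol h\|_\infty\ge m^{-2}$. Lemma 5 then gives $Q(\boldsymbol h)\ge c_1ne^{c_1\sigma}m^{-4}$, again a contradiction for large $m$.

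*Step 3: models that strictly contain $s_0$.* Let $s\supset s_0$ and $\nu(s)=m+k\le d$, so that $k\lambda\le Cn$. Let $V_s$ be the space of vectors $u=(\sqrt{\mu_i}\,v_i)$, where $v_i=\boldsymbol x_i^\tau\boldsymbol h$ and $\boldsymbol h$ is supported on $s$.

By Lemma 5 and homogeneity, $\|u\|^2\ge c_1ne^{c_1\sigma}\|\boldsymbol h\|_\infty^2$. Also $|v_i|\le C_0d\|\boldsymbol h\|_\infty$, and $d=e^{o(\sigma)}$. For large $m$, therefore,
$$\max_i|v_i|\le\eta\|u\|,\qquad\text{where }\ \eta=\omega^2/\sqrt n,\quad \omega=e^{-c_1\sigma/8}. \tag{A.14}$$

Put $\xi_i=(Y_i-\mu_i)/\sqrt{\mu_i}$. Let $R_s$ be the length of the projection of $\xi$ on $V_s$, and put $D_s^2=R_s^2-R_{s_0}^2$. Since $\xi$ has identity covariance, $R_{s_0}^2=O_p(m)$.

For a unit vector $u\in V_s$ and $0<y\le C\sqrt n$, (A.14) gives
$$Ee^{yu^\tau\xi}=\exp\sum_i\mu_i(e^{yv_i}-1-yv_i)\le\exp(e^{y\eta}y^2/2).$$
Hence $\Pr(u^\tau\xi\ge y)\le\exp\{-(1-\omega)y^2/2\}$ for large $m$.

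Put $t=(1-\omega)\lambda-1$. The orthogonal complement of $V_{s_0}$ in $V_s$ has dimension at most $k$. Its unit sphere has a $t^{-1/2}$-net with at most $(3\sqrt t)^k$ points, and some point of the net has $u^\tau\xi\ge\{1-1/(2t)\}D_s$. It follows that
$$\Pr(D_s^2>2kt)\le\big(C\sqrt\lambda\,e^{-(1-2\omega)\lambda}\big)^k .$$

There are at most $P^k$ models for each $k$, and $P\sqrt\lambda\,e^{-(1-2\omega)\lambda}\to0$. Under B4(i) this holds because $\lambda\ge(1+\delta)\log P$. Under B4(ii) it holds because $\omega\lambda\to0$, $Pe^{-\lambda}\le n^{-1/2}$ and $\lambda=o(n)$. Thus whp $D_s^2\le2kt$ for all these models, and so $\max_s\eta R_s=O_p(\omega^2)$.

Finally,
$$l_n(\boldsymbol\beta_0+\boldsymbol h)-l_n(\boldsymbol\beta_0)=u^\tau\xi-\sum_i\mu_i(e^{v_i}-1-v_i),$$
and by (A.14) the sum lies between $e^{-\eta\|u\|}\|u\|^2/2$ and $e^{\eta\|u\|}\|u\|^2/2$. When $\eta R_s\le1/8$, the right side is nonpositive on the sphere $\|u\|=4R_s$. By concavity, its supremum is attained in the ball $\|u\|\le4R_s$. This gives the first inequality below. Taking $u$ to be the projection of $\xi$ on $V_{s_0}$ gives the second:
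$$l_n(s)-l_n(\boldsymbol\beta_0)\le\tfrac12e^{4\eta R_s}R_s^2,\qquad l_n(s_0)-l_n(\boldsymbol\beta_0)\ge\big(1-\tfrac12e^{\eta R_{s_0}}\big)R_{s_0}^2 .$$
Since $m\omega^2\to0$, we obtain whp, uniformly in $s$ with $k\ge1$,
$$l_n(s)-l_n(s_0)\le kt+O_p(\omega^2)(R_{s_0}^2+2kt)\le(1+\omega)kt+\tfrac12<k\lambda .$$
Hence $\mathrm{EBIC}(s)>\mathrm{EBIC}(s_0)$. Together with Steps 1 and 2, this proves the theorem. ∎

## References

Barbier, J., Krzakala, F., Macris, N., Miolane, L. and Zdeborová, L. (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. *Proc. Natl. Acad. Sci. USA* **116**, 5451-5460.

Chen, J. and Chen, Z. (2008). Extended Bayesian information criteria for model selection with large model spaces. *Biometrika* **95**, 759-771.

Chen, J. and Chen, Z. (2012). Extended BIC for small-n-large-P sparse GLM. *Statist. Sinica* **22**, 555-574.

Foygel, R. and Drton, M. (2011). Bayesian model choice and information criteria in sparse generalized linear models. arXiv:1112.5635.

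Lee, J., Chae, M. and Martin, R. (2025). Advances in Bayesian model selection consistency for high-dimensional generalized linear models. arXiv:2408.04359.

Lerasle, M. and Roche, A. (2026). Finite sample behavior of the maximum likelihood estimator in the Poisson model under Gaussian design. arXiv:2609.34757.

Li, H. and Lu, X. (2026). Bernstein-von Mises theorem for sparse generalized linear models. arXiv:2605.27137.

Luo, S. and Chen, Z. (2011). Selection consistency of EBIC for GLIM with non-canonical links and diverging number of parameters. arXiv:1112.2815.

Odlyzko, A. M. (1988). On subspaces spanned by random selections of ±1 vectors. *J. Combin. Theory Ser. A* **47**, 124-133.

Reeves, G., Xu, J. and Zadik, I. (2021). The all-or-nothing phenomenon in sparse linear regression. *Math. Stat. Learn.* **3**, 259-313.

Rogozin, B. A. (1961). On the increase of dispersion of sums of independent random variables. *Theory Probab. Appl.* **6**, 97-99.

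Rudelson, M. and Vershynin, R. (2008). The Littlewood-Offord problem and invertibility of random matrices. *Adv. Math.* **218**, 600-633.

Rudelson, M. and Vershynin, R. (2013). Hanson-Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* **18**, no. 82.

Scarlett, J. and Cevher, V. (2017). Limits on support recovery with probabilistic models: An information-theoretic framework. *IEEE Trans. Inform. Theory* **63**, 593-620.

Tikhomirov, K. (2020). Singularity of random Bernoulli matrices. *Ann. of Math.* **191**, 593-634.

Verdú, S. and Han, T. S. (1994). A general formula for channel capacity. *IEEE Trans. Inform. Theory* **40**, 1147-1157.

Wainwright, M. J. (2009). Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. *IEEE Trans. Inform. Theory* **55**, 5728-5741.

Wu, Y. and Verdú, S. (2010). Rényi information dimension: Fundamental limits of almost lossless analog compression. *IEEE Trans. Inform. Theory* **56**, 3721-3748.
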